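# On the Solutions Attainable in the Stable Sequential Kuhn-Tucker Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If a convex programming problem has a Kuhn-Tucker vector, each of its solutions minimizes the Lagrangian. Sumin's stable sequential Kuhn-Tucker theorem needs no such vector: it produces sequences of Lagrangian minimizers whose weak limit points are solutions. The article determines which sets of solutions arise in this way, for convex Lipschitz data on a bounded closed convex subset of a Hilbert space. For exact data the attainable solutions form a nonempty weakly compact and weakly connected set. Conversely, in a separable space enlarged by one coordinate, every such subset of every bounded closed convex solution set occurs, with infinitely differentiable data. In contrast, every solution becomes a strong limit under suitably chosen errors in the constraints, however fast their positive bounds tend to zero. For one fixed linear control system, every weak continuum of optimal controls is the exact limit set of the dual regularization method for some linear cost with continuous coefficients. This holds for all errors and all continuous consistent choices of the regularization parameter. For a generic cost of this kind the method accumulates weakly at every optimal control.

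**Keywords:** Convex Programming; Sequential Kuhn-Tucker Theorem; Lagrangian Minimizers; Limit Set; Continuum; Dual Regularization; Consistency Condition; Optimal Control

## 1. Introduction

Let $Z$ and $H$ be real Hilbert spaces. The subject of this article is the problem

$$(P)\qquad f(z)\to\min,\quad Az=h,\quad g_i(z)\le 0,\ i=1,\dots,m,\quad z\in D\subset Z.$$

Throughout, $D$ is bounded, closed and convex, $A:Z\to H$ is linear and bounded, $f$ and $g_i$ are convex and Lipschitz on $D$, and the feasible set is nonempty.

When a Kuhn-Tucker vector exists, the classical theorem accounts for every solution: the solutions are the feasible minimizers of the Lagrangian that satisfy complementary slackness. Sumin [1, Theorem 4.3] (see also [2-4]) proved a sequential version that needs no Kuhn-Tucker vector and tolerates data errors of size $\delta^k\to0$. It provides multipliers $y^k$ with $\delta^k\|y^k\|\to0$ and *exact* minimizers $z^k$ of the corresponding Lagrangians, for which feasibility and complementary slackness hold in the limit. All weak limit points of $z^k$ are solutions.

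We ask which solutions are obtained when all such sequences are allowed. Those obtained with exact data will be called *attainable*.

**Example 1.1.** *Consider the problem*

$$-t\to\min,\qquad \frac{t^2}{1+x}\le0,\qquad (x,t)\in[0,1]^2 .$$

Its solutions fill the segment $[0,1]\times\{0\}$. For a multiplier $\mu\ge1$ the only minimizer of the Lagrangian is $(1,1/\mu)$, and for $\mu<1$ all minimizers have $t=1$. Thus only $(1,0)$ is attainable. Now add $\delta x$ to the constraint, where $\delta=1/(4\mu^2)$ and $\mu\ge1$. All the points $(x,(1+x)/(2\mu))$ become minimizers, and $\delta\mu\to0$ as $\mu\to\infty$. With these errors every solution is a limit.

Call a nonempty set a *continuum* if it is compact and connected in the weak topology. We prove the following.

1. The attainable set is always a continuum (Theorem 3.1). In separable spaces, once one coordinate is added, there is no other restriction on it, even for $C^\infty$ data and a single constraint (Theorem 3.2).
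2. Every solution is a strong limit under suitable, arbitrarily small errors (Theorem 4.1). This fails if $\delta^k\|y^k\|$ is required to vanish at any prescribed rate in terms of $\|y^k\|$ (Theorem 5.1).
3. For a fixed control system with two states, every continuum of optimal controls is realized by varying only the continuous coefficients of a linear cost. It is then also the limit set of the dual regularization method, for all errors and all continuous consistent parameter choices (Theorem 5.1). For generic coefficients this limit set consists of all optimal controls (Theorem 5.2).

Other sequential optimality conditions [5-7] hold at every solution, but they allow the Lagrangian to be only approximately stationary, so the question does not arise for them. Oscillating and nonconvergent central paths were constructed in [8,9]. Recently Gwóźdź [10] showed that the limit set of the entropic regularization path in optimal transport is a continuum, and gave an example in which it is a segment. Connectedness of the set of all support points of a convex set was studied in [11].

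In contrast to [8-10], we describe the possible limit sets completely. Moreover, our sequences do not lie on a given curve, and their multipliers may tend to infinity in arbitrary directions. To our knowledge the attainable set has not been studied before.

Section 2 fixes the definitions. Section 3 treats exact data, Section 4 treats perturbed data, and Section 5 is devoted to the control problem.

## 2. Problem Statement

Let $Z^*$ be the solution set of $(P)$ and $f^*$ its value. By weak compactness of $D$, the set $Z^*$ is nonempty. Put

$$\Lambda=H\times R^m_+,\qquad G(z)=(Az-h,\,g(z)),\qquad L(z,y)=f(z)+\langle y,G(z)\rangle,$$

where $y=(\lambda,\mu)\in\Lambda$. Let $V(y)$ be the minimum of $L(\cdot,y)$ on $D$, and let $Z[y]$ be the set of minimizers. The functional $V$ is concave and Lipschitz, and $V\le f^*$. A Kuhn-Tucker vector is a point $y\in\Lambda$ with $V(y)=f^*$.

Infeasibility is measured by the convex continuous functional

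$$r(z)=\max\{\langle y,G(z)\rangle:\ y\in\Lambda,\ \|y\|\le1\}=\big(\|Az-h\|^2+|g(z)_+|^2\big)^{1/2}.$$

We also put

$$b=f^*-\min_D f,\qquad \rho(s)=f^*-\min\{f(z):z\in D,\ r(z)\le s\},\quad s\ge0 .$$

The function $\rho$ is nondecreasing. Since $f$ and $r$ are weakly lower semicontinuous, $\rho(s)\to0$ as $s\to0$.

*Perturbed data* with error levels $\delta^k\ge0$, $\delta^k\to0$, consist of convex Lipschitz functionals $f^k,g_i^k$ on $D$, bounded linear operators $A^k$ and elements $h^k$ such that

$$\sup_D|f^k-f|,\quad \|A^k-A\|,\quad \|h^k-h\|,\quad \sup_D|g^k-g|\ \le\ C\delta^k, \tag{1}$$

with $C$ independent of $k$. They define $G^k$, $L^k$ and $Z^k[y]$. After enlarging $C$, we have on $D$

$$\|G^k(z)-G(z)\|\le C\delta^k,\qquad |L^k(z,y)-L(z,y)|\le C\delta^k(1+\|y\|). \tag{2}$$

A *Kuhn-Tucker sequence* for these data is a sequence $z^k\in D$, together with multipliers $y^k\in\Lambda$, such that

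$$z^k\in Z^k[y^k],\qquad r(z^k)\to0,\qquad \langle y^k,G^k(z^k)\rangle\to0,\qquad \delta^k\|y^k\|\to0. \tag{3}$$

These are the conditions of [1, Theorem 4.3]. The next lemma is part of that theorem. A weak limit point always means the weak limit of a subsequence.

**Lemma 2.1.** *For every Kuhn-Tucker sequence, $f(z^k)\to f^*$ and $V(y^k)\to f^*$, and all weak limit points of $z^k$ lie in $Z^*$.*

**Proof.** By (2) and (3), $V(y^k)=L^k(z^k,y^k)+o(1)=f(z^k)+o(1)$. Also $V(y^k)\le f^*$ and $f(z^k)\ge f^*-\rho(r(z^k))$. This gives both limits. The last assertion follows from weak lower semicontinuity. ∎

The *attainable set* $Z_{KT}\subset Z^*$ consists of the weak limit points of all Kuhn-Tucker sequences for exact data, that is, for $\delta^k=0$. If a Kuhn-Tucker vector exists, constant sequences show that $Z_{KT}=Z^*$.

## 3. The Attainable Set in the Case of Exact Data

In this section we show that $Z_{KT}$ is a continuum, prove the converse, and then consider analytic data.

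### 3.1. Connectedness

For $\varepsilon>0$ put

$$M_\varepsilon=\{z\in D:\ r(z)\le\varepsilon,\ \text{and } z\in Z[y],\ |\langle y,G(z)\rangle|\le\varepsilon\ \text{ for some } y\in\Lambda\}.$$

We shall join points of these sets by deforming a penalty functional. Minimizers of penalties are Lagrangian minimizers by the following standard fact.

**Lemma 3.1.** *Let $Q\subset\Lambda\times R$ be nonempty, convex and weakly compact, and let $z$ minimize*

$$\Phi(z)=f(z)+\max_{(y,c)\in Q}\big(\langle y,G(z)\rangle+c\big)$$

*on $D$. Then $z\in Z[y]$ for some $(y,c)\in Q$ at which this maximum is attained.*

**Proof.** A continuous convex-concave function on a product of bounded closed convex subsets of Hilbert spaces has a saddle point [12, Chapter VI, Proposition 2.1]. Applied to $L(z,y)+c$ on $D\times Q$, this gives $(y,c)\in Q$ with $V(y)+c=\min\Phi$. Hence equality holds throughout in $V(y)+c\le L(z,y)+c\le\Phi(z)$. ∎

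**Lemma 3.2.** *For each $\varepsilon\in(0,1]$ there are $\eta\in(0,\varepsilon/2]$ and a nonempty weakly connected set $T$ such that $M_\eta\subset T\subset M_\varepsilon$.*

**Proof.** Put $a=\varepsilon/2$. Choose $N>0$ so large that $(b+1)/N\le\varepsilon$ and $\rho((b+1)/N)\le a$, and put $\eta=a/(N+1)$. For $\bar y\in\Lambda$ and $\tau\in[0,1]$ define

$$\Phi_{\tau,\bar y}(z)=f(z)+\max\big\{Nr(z),\ \tau(\langle\bar y,G(z)\rangle+a)\big\}.$$

Let $T$ be the union, over all $\tau$ and $\bar y$, of the sets of minimizers of these functionals on $D$. Each of these sets is nonempty and convex.

*The inclusion $T\subset M_\varepsilon$.* Let $z$ minimize $\Phi_{\tau,\bar y}$, and let $p$ be the value of the maximum at $z$. At a solution of $(P)$ the functional is at most $f^*+a$. Hence

$$0\le Nr(z)\le p\le f^*-f(z)+a\le b+1 .$$

It follows that $r(z)\le(b+1)/N\le\varepsilon$, and then $p\le\rho(r(z))+a\le\varepsilon$. Apply Lemma 3.1 with $Q$ the convex hull of the set $\{(y,0):y\in\Lambda,\ \|y\|\le N\}$ and the point $(\tau\bar y,\tau a)$. We obtain $z\in Z[y]$ with $\langle y,G(z)\rangle=p-c$ and $0\le c\le a$. Thus $z\in M_\varepsilon$.

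*The inclusion $M_\eta\subset T$.* Let $\bar z\in M_\eta$, with multiplier $\bar y$. Then

$$Nr(\bar z)\le N\eta=a-\eta\le\langle\bar y,G(\bar z)\rangle+a .$$

Therefore, for all $z\in D$,

$$\Phi_{1,\bar y}(\bar z)=L(\bar z,\bar y)+a\le L(z,\bar y)+a\le\Phi_{1,\bar y}(z).$$

*Connectedness.* Fix $\bar y$ and give $D$ the weak topology. The function $\Phi_{\tau,\bar y}(z)$ is lower semicontinuous in $z$ and Lipschitz in $\tau$, uniformly in $z$. Hence

$$\Gamma=\{(\tau,z)\in[0,1]\times D:\ \Phi_{\tau,\bar y}(z)=\min_D\Phi_{\tau,\bar y}\}$$

is compact. Suppose that $\Gamma$ splits into two disjoint nonempty compact sets. Each fibre of $\Gamma$ over $[0,1]$ is convex, so it lies in one of them. Their projections then split $[0,1]$ in the same way, which is impossible.

So $\Gamma$ and its projection to $D$ are connected. The set $T$ is the union of these projections, and each of them contains the minimizers of $f+Nr$. Thus $T$ is connected. ∎

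**Theorem 3.1.** *The attainable set of Problem $(P)$ is a continuum.*

**Proof.** With bars denoting weak closures, we first show that

$$Z_{KT}=\bigcap_{\varepsilon>0}\overline{M_\varepsilon}. \tag{4}$$

The inclusion from left to right follows from the definitions. If $z$ lies in the intersection, choose successively $z^k\in M_{1/k}$ such that $|\langle z^k-z,z^j-z\rangle|\le1/k$ for all $j<k$. The bounded sequence $z^k-z$ tends to zero against each $z^j-z$, and against every vector orthogonal to all of them. So it tends weakly to zero, and $z\in Z_{KT}$.

Repeated use of Lemma 3.2 gives $\varepsilon_n\to0$ and nonempty weakly connected sets $T_n$ with $M_{\varepsilon_{n+1}}\subset T_n\subset M_{\varepsilon_n}$. By (4), $Z_{KT}$ is the intersection of the decreasing sequence of continua $\overline{T_n}$. In a Hausdorff space such an intersection is a continuum. ∎

### 3.2. Realization of an Arbitrary Continuum

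We need a familiar property of metric continua.

**Lemma 3.3.** *A nonempty compact connected metric space contains a sequence whose consecutive distances tend to zero and which has every point of the space as a limit point.*

**Proof.** The points that can be reached from a base point by finitely many steps shorter than $1/j$ form an open and closed set, hence the whole space. So there is a finite chain with such steps that starts and ends at the base point and visits a $1/j$-net. Concatenate these chains for $j=1,2,\dots$ ∎

**Theorem 3.2.** *Let $S$ be a nonempty bounded closed convex subset of a separable Hilbert space $X$, and let $K\subset S$. A Problem $(P)$ in $Z=X\times R$ with*

$$Z^*=S\times\{0\},\qquad Z_{KT}=K\times\{0\}$$

*exists if and only if $K$ is a continuum. In that case one can take $D$ to be a ball, $f$ to be linear, and the only constraint to be one inequality of class $C^\infty$.*

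**Proof.** Necessity is Theorem 3.1. Let $K$ be a continuum.

The weak topology of $S$ is given by the norm $\sum_j2^{-j}|\langle x,e_j\rangle|$, where $e_j$ is an orthonormal basis. Take $k_n\in K$ from Lemma 3.3 for this norm. Let $\xi:(0,\infty)\to S$ be a $C^\infty$ curve that equals $k_1$ on $[1,\infty)$ and runs along the segment from $k_{n+1}$ to $k_n$ on $[1/(n+1),1/n]$, being constant near the endpoints. The set of its weak limit points as $t\to0$ is $K$.

Choose smooth functions $\chi_n\ge0$ with compact supports in $(0,\infty)$ and with no common zero there. Choose $\epsilon_n>0$ so that the $C^n$ norms of $\epsilon_n\chi_n$ and $\epsilon_n\chi_n\xi$ are at most $2^{-n}$. Then

$$e=\sum_n\epsilon_n\chi_n,\qquad q=\sum_n\epsilon_n\chi_n\xi$$

are of class $C^\infty$ on $R$ and vanish for $t\le0$. Put $F(x,t)=e(t)x-q(t)$. For $t>0$ we have $e(t)>0$ and $F(x,t)=e(t)(x-\xi(t))$.

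Let $D$ be a closed ball containing $S\times[0,1]$. The first and second derivatives of $F$ in a direction $(v,\tau)$ are $w=ev+\tau F_t$ and $2\tau e'v+\tau^2F_{tt}$. For $t>0$, half the second derivative of $\|F\|^2$ in this direction therefore equals

$$\|w\|^2+2\tau e'\langle x-\xi,\ w-\tau F_t\rangle+\tau^2\langle F,F_{tt}\rangle$$

$$=\|w+\tau e'(x-\xi)\|^2-\tau^2\big(e'^2\|x-\xi\|^2+2e'\langle x-\xi,F_t\rangle-\langle F,F_{tt}\rangle\big).$$

On $D$ the last bracket is bounded by a constant $N\ge1$. For $t\le0$ the second derivative is zero. Thus $Nt^2+\|F\|^2$ is convex on $D$.

By [13], every closed convex set in a separable Banach space is the zero set of a nonnegative convex $C^\infty$ function. Here such a function can be written down. Represent $S$ by countably many inequalities $\langle a_j,x\rangle\le b_j$ with $\|a_j\|=1$, and put

$$d(x)=\sum_j2^{-j}\theta(\langle a_j,x\rangle-b_j),\qquad \theta(s)=\int_0^{\max(s,0)}\exp(-1/\tau)\,d\tau .$$

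This $d$ is also Lipschitz. Consider the problem

$$-t\to\min,\qquad g(x,t)=Nt^2+\|F(x,t)\|^2+d(x)\le0,\qquad (x,t)\in D.$$

Its feasible set and its solution set are both $S\times\{0\}$, and $f^*=0$. For $\mu\ge1/(2N)$ the Lagrangian has the unique minimizer $(\xi(t_\mu),t_\mu)$, where $t_\mu=1/(2N\mu)$. At this point $\mu g=-V(\mu)=1/(4N\mu)$. So any sequence of multipliers tending to infinity gives a Kuhn-Tucker sequence.

Conversely, $V$ is nondecreasing and negative, so by Lemma 2.1 the multipliers of every Kuhn-Tucker sequence tend to infinity. Hence $Z_{KT}=K\times\{0\}$. ∎

### 3.3. The Case of Analytic Data

In finite dimensions this behaviour is excluded for data that are convex and analytic on the whole space. The translation argument below is classical in parametric optimization [14].

**Theorem 3.3.** *Let $Z=R^n$, and let the bounded set $D$ be given by finitely many inequalities $d_j\le0$. If $f,g_i,d_j$ are convex and real analytic on $R^n$, then $Z_{KT}=Z^*$.*

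**Proof.** Let $z^k$ minimize $f+kr$ on $D$. By Lemma 3.1, $z^k\in Z[y^k]$, where $y^k=(\lambda^k,\mu^k)$ maximizes $\langle y,G(z^k)\rangle$ over $y\in\Lambda$, $\|y\|\le k$. In particular $\mu_i^k=0$ whenever $g_i(z^k)<0$. Comparison with a solution gives $r(z^k)\le b/k$ and

$$0\le\langle y^k,G(z^k)\rangle=kr(z^k)\le\rho(b/k).$$

So this is a Kuhn-Tucker sequence. Passing to a subsequence, assume that $z^k\to\bar z\in Z^*$.

Take $z^*$ in the relative interior of $Z^*$ and put $p=z^*-\bar z$, so that $Ap=0$. Let $\varphi$ be one of $f-f^*$, $g_i$, $d_j$. There are two cases.

- If $\varphi(z^*)<0$, then $\varphi(z^k+p)<0$ for large $k$.
- If $\varphi(z^*)=0$, then $\varphi=0$ on $Z^*$ by convexity, and hence on $\bar z+Rp$ by analyticity. A finite convex function that is constant on a line is constant on each parallel line [15, Corollary 8.6.1]. Thus $\varphi(z^k+p)=\varphi(z^k)$.

For large $k$ it follows that $z^k+p\in D$, $f(z^k+p)=f(z^k)$ and $\mu_i^kg_i(z^k+p)\le\mu_i^kg_i(z^k)$. Therefore $z^k+p\in Z[y^k]$, with the same value of $\langle y^k,G\rangle$. Since $z^k+p\to z^*$, we get $z^*\in Z_{KT}$. As $Z_{KT}$ is closed, it equals $Z^*$. ∎

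## 4. The Case of Perturbed Data

In this section we show that the effect of the errors in Example 1.1 is general. We use the device of Brøndsted and Rockafellar [16], which makes an approximate minimizer nearly exact by a small linear term. That term is then moved into the constraints, where it is divided by the norm of the multiplier.

**Theorem 4.1.** *Let $\delta^k>0$, $\delta^k\to0$, and $z^0\in D$. Then $z^0$ solves $(P)$ if and only if there are perturbed data satisfying (1) and a Kuhn-Tucker sequence for them that converges strongly to $z^0$. It suffices to perturb $G$ by affine maps of rank at most one that vanish at $z^0$.*

**Proof.** Sufficiency is Lemma 2.1. Let $z^0\in Z^*$. If a Kuhn-Tucker vector exists, take exact data and a constant sequence. Otherwise put

$$\Delta(s)=f^*-\max\{V(y):y\in\Lambda,\ \|y\|\le s\},\qquad s\ge0 .$$

This function is positive, continuous and nonincreasing. It tends to zero at infinity, because $\sup V=f^*$ by Theorem 3.1 and Lemma 2.1. Every maximizer in its definition has norm $s$, since otherwise it would maximize the concave functional $V$ on all of $\Lambda$.

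Choose $s_k>0$ with $\delta^ks_k=\sqrt{2\Delta(s_k)}$. Positivity of $\Delta$ forces $s_k\to\infty$, and hence $\delta^ks_k\to0$. Let $y^k$ be a maximizer for $s=s_k$. Let $z^k$ minimize $L(z,y^k)+\frac12\|z-z^0\|^2$ on $D$, and put $v^k=z^k-z^0$. Then

$$f^*-\Delta(s_k)+\tfrac12\|v^k\|^2\le L(z^k,y^k)+\tfrac12\|v^k\|^2\le L(z^0,y^k)\le f^* .$$

Consequently $\|v^k\|\le\delta^ks_k\to0$ and $L(z^k,y^k)\to f^*$.

Define $f^k=f$ and

$$G^k(z)=G(z)+s_k^{-2}\langle v^k,z-z^0\rangle\,y^k .$$

The linear part of the added map has norm $\|v^k\|/s_k\le\delta^k$, so (1) holds. We have $L^k(z,y^k)=L(z,y^k)+\langle v^k,z-z^0\rangle$. The first-order condition for $z^k$ says that $z^k$ minimizes this convex functional on $D$. Finally, $r(z^k)\to0$ and

$$\langle y^k,G^k(z^k)\rangle=L(z^k,y^k)-f(z^k)+\|v^k\|^2\to0 .$$

All conditions (3) are satisfied. ∎

## 5. Application in Optimal Control

The constraint in Theorem 3.2 was built for the given continuum. In this section the system, the control set and the constraint are fixed, and only a linear cost varies.

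### 5.1. The Problem and Its Limit Sets

Let $U\subset R^3$ be the tetrahedron with vertices $(p,q,pq)$, $p,q=\pm1$, and let

$$D=\{u\in L_2(0,1;R^3):\ u(t)\in U\ \text{a.e.}\}.$$

For $c_1,c_2\in C[0,1]$ consider the problem

$$(P_{OC})\qquad f(u)=\int_0^1(c_1u_1+c_2u_2)\,dt\to\min,\qquad g(u)=\int_0^1(x_1^2+x_2^2)\,dt\le0,\qquad u\in D,$$

where $\dot x_i=u_i$ and $x_i(0)=0$ for $i=1,2$. Below, $L(u,\mu)=f(u)+\mu g(u)$ and $V(\mu)$ refer to this problem. For every cost we have $f^*=0$ and

$$Z^*=\{(0,0,v):v\in B\},\qquad B=\{v\in L_2(0,1):|v|\le1\ \text{a.e.}\}.$$

Fix a nonincreasing function $\omega:[0,\infty)\to(0,1]$ that tends to zero at infinity and satisfies $\omega(\mu)\ge(1+\mu)^{-1/2}$. We consider the consistency condition

$$\delta^k(1+\mu^k)/\omega(\mu^k)\to0. \tag{5}$$

Since $\omega$ may decrease as slowly as we wish, (5) is an arbitrarily slight strengthening of the last condition in (3).

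The constraint can also be written as $Au\equiv(x_1,x_2)=0$ in $H=L_2(0,1;R^2)$. We apply the dual regularization method of [1, Subsection 3.4] to this form. Take data $f^\delta,A^\delta,h^\delta$, $0<\delta\le\delta_0$, satisfying (1) with error level $\delta$. Take a continuous function $\alpha(\delta)>0$ with

$$\alpha(\delta)\to0,\qquad \delta/\alpha(\delta)\to0\qquad(\delta\to0). \tag{6}$$

The method finds the maximizer $\lambda^\delta$ of the perturbed dual functional minus $\alpha(\delta)\|\lambda\|^2$. It then selects (see formula (12) of [1]) a point

$$u_\delta\in\operatorname*{Argmin}_{u\in D}\big(f^\delta(u)+\langle\lambda^\delta,A^\delta u-h^\delta\rangle\big)\quad\text{with}\quad A^\delta u_\delta-h^\delta=2\alpha(\delta)\lambda^\delta. \tag{7}$$

Any family $u_\delta$ obtained in this way, for any such data and any such $\alpha$, is called a *dual regularization trajectory*.

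**Theorem 5.1.** *For every $\omega$ as above and every continuum $K\subset Z^*$ there are $c_1,c_2\in C[0,1]$ with the following properties.*

1) *For any perturbed data of $(P_{OC})$, the weak limit points of the Kuhn-Tucker sequences that satisfy (5) form exactly the set $K$. In particular, $Z_{KT}=K$.*

2) *For every dual regularization trajectory, the set of weak limit points as $\delta\to0$ is exactly $K$.*

Taking $K$ to be one point, we see that Theorem 4.1 becomes false under each condition of the form (5).

**Theorem 5.2.** *For every $\omega$ as above, the pairs $(c_1,c_2)$ for which 1) and 2) hold with $K=Z^*$ contain a dense $G_\delta$ subset of $C[0,1]^2$.*

The proofs use the fact that the Lagrangian splits into two scalar problems. If $c_1$ is rough and $c_2$ locally equals $\pm c_1$ plus a constant, then $u_1$ takes only the values $\pm1$, and $u_2$ nearly coincides with $\pm u_1$. The geometry of $U$ transfers this sign to $u_3$. We shall prescribe different signs for different ranges of $\mu$. An alternation of scales also underlies the example in [10].

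### 5.2. The Scalar Problem

For $c\in C[0,1]$ and $\mu>0$ put

$$J(v)=\int_0^1(cv+\mu x^2)\,dt,\qquad x(t)=\int_0^tv,\qquad v\in B.$$

This functional is strictly convex. Denote its minimizer by $v[c,\mu]$, and note that $v[-c,\mu]=-v[c,\mu]$.

For $v=v[c,\mu]$ introduce the switching function

$$w(t)=c(t)+2\mu\int_t^1x .$$

It is the gradient of $J$ at $v$, so $wv=-|w|$ almost everywhere. Since $|x|\le1$, the function $w-c$ is $2\mu$-Lipschitz. For $\tilde v\in B$ we have $w(\tilde v-v)=|w||\tilde v-v|$, and therefore

$$J(\tilde v)-J(v)\ge\int_0^1|w|\,|\tilde v-v|\,dt. \tag{8}$$

From $J(v)\le J(0)=0$ we get $\mu\|x\|_2^2\le\|c\|_\infty$. A 1-Lipschitz function with $x(0)=0$ satisfies $\|x\|_\infty^3\le3\|x\|_2^2$. Hence

$$\|x\|_\infty\le(3\|c\|_\infty/\mu)^{1/3}. \tag{9}$$

The next lemma shows that for large $\mu$ the minimizer depends on $c$ almost locally, even in norm.

**Lemma 5.1.** *Let $\|c\|_\infty,\|\tilde c\|_\infty\le M$, and let $c-\tilde c$ be constant on $[t_0,t_1]$. Then*

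$$\int_{t_0}^{t_1}|v[c,\mu]-v[\tilde c,\mu]|\,dt\le4(3M/\mu)^{1/3}.$$

**Proof.** Mark the objects belonging to $\tilde c$ with a tilde, and put $X=x-\tilde x$ and $W=w-\tilde w$. On $[t_0,t_1]$ both functions are Lipschitz, and almost everywhere

$$W'=-2\mu X,\qquad X'W=-(|w|+|\tilde w|)\,|v-\tilde v|\le0 .$$

Thus $(XW)'=X'W-2\mu X^2\le0$. So $[t_0,t_1]$ consists of three consecutive intervals, possibly empty, on which $XW$ is positive, zero and negative.

On the first interval $X$ and $W$ have the same constant sign, so $|X|$ does not increase. The variation of $X$ there is at most $|X(t_0)|$. In the interior of the second, $(XW)'=0$ forces $X=0$. On the third the signs are opposite, so $|X|$ does not decrease, and the variation is at most $|X(t_1)|$.

Altogether $\int_{t_0}^{t_1}|v-\tilde v|\le|X(t_0)|+|X(t_1)|$. It remains to use (9). ∎

### 5.3. Construction of the Coefficients

Roughness is supplied by a series of Takagi type.

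**Lemma 5.2.** *There is $\gamma\in C[0,1]$ such that*

$$\kappa(\mu)\equiv\sup_\psi\ \operatorname{meas}\{t\in[0,1]:\ |\gamma(t)+\psi(t)|\le\sqrt{\omega(\mu)}\}\to0\qquad(\mu\to\infty),$$

*where the supremum is over all $2\mu$-Lipschitz functions $\psi$.*

**Proof.** Put $a_j=1/j!$. Choose positive numbers $M_j$ increasing to infinity with $\sqrt{\omega(M_j)}\le a_{j+1}$. Then choose positive integers $N_j$ with

$$a_jN_j\ge4M_{j+1}+2\sum_{i<j}a_iN_i .$$

Let $\gamma(t)=\sum_{j\ge1}a_j\operatorname{dist}(N_jt,\mathbb Z)$. Its partial sums $\gamma_j$ satisfy $|\gamma-\gamma_j|\le a_{j+1}$.

Let $M_j\le\mu\le M_{j+1}$. The set in question lies in $\{|\gamma_j+\psi|\le2a_{j+1}\}$. On each of the $2N_j$ intervals where the $j$-th term is affine, $\gamma_j+\psi$ is monotone, with slope at least $a_jN_j/2$ in absolute value. Therefore

$$\kappa(\mu)\le2N_j\cdot\frac{4a_{j+1}}{a_jN_j/2}=\frac{16}{j+1}.\qquad∎$$

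A *sign function* is a function $s:[0,1]\to\{-1,1\}$ with finitely many jumps. Let $\mathcal C(s)$ be the set of $c\in C[0,1]$ for which $c-s\gamma$ is locally constant on some open set of full measure.

**Lemma 5.3.** *Each $\mathcal C(s)$ is dense in $C[0,1]$. If $c\in\mathcal C(s')$ and $s=s'$ outside a closed interval $I$, then $c$ is a uniform limit of elements of $\mathcal C(s)$ that equal $c$ outside $I$.*

**Proof.** Given $c\in C[0,1]$ and $\varepsilon>0$, divide $[0,1]$ into intervals inside which $s$ is constant and on which the oscillations of $c$ and $\gamma$ are at most $\varepsilon$. On such an interval $[p,q]$ replace $c$ by

$$c(p)+s\,(\gamma(t)-\gamma(p))+\big(c(q)-c(p)-s\,(\gamma(q)-\gamma(p))\big)\,\Theta\Big(\frac{t-p}{q-p}\Big),$$

where $\Theta$ is the Cantor function and $s$ denotes the value inside the interval. The values at $p$ and $q$ are preserved. The resulting function lies in $\mathcal C(s)$ and differs from $c$ by at most $4\varepsilon$. For the second assertion, do this on $I$ only. ∎

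As usual, $u\in D$ is an *$\varepsilon$-minimizer* of $L(\cdot,\mu)$ if $L(u,\mu)\le V(\mu)+\varepsilon$.

**Lemma 5.4.** *Let $c_1\in\mathcal C(1)$, $\varphi\in\mathcal C(s)$ and $\varepsilon>0$. There is $\bar\mu>0$ with the following property. Let $c_2\in C[0,1]$ satisfy $\|c_2-\varphi\|_\infty\le1$ and equal $\varphi$ outside an interval $I$, possibly empty. Then, for $\mu\ge\bar\mu$, every $2\omega(\mu)$-minimizer $u$ of $L(\cdot,\mu)$ for the cost $(c_1,c_2)$ satisfies*

$$\|u_3-s\|_1\le\varepsilon+2|I| .$$

*The number $\bar\mu$ does not depend on $c_2$ or $I$.*

**Proof.** Choose finitely many disjoint closed intervals, say $N-1$ of them, of total length at least $1-\varepsilon/4$, on each of which $s$, $c_1-\gamma$ and $\varphi-s\gamma$ are constant. Removing $I$ leaves a union $E$ of at most $N$ intervals. Its complement has measure at most $\varepsilon/4+|I|$.

Put $M=\|c_1\|_\infty+\|\varphi\|_\infty+1$ and $v_i=v[c_i,\mu]$, and let $w_i$ be the switching functions. On each interval of $E$ both $s$ and $c_2-sc_1$ are constant. Lemma 5.1, applied to $c_2$ and $\pm c_1$, gives

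$$\int_E|v_2-sv_1|\le4N(3M/\mu)^{1/3}. \tag{10}$$

On each of these intervals $w_1$ and $sw_2$ have the form $\gamma+\psi$ with $\psi$ being $2\mu$-Lipschitz. Hence

$$\operatorname{meas}\{t\in E:\ |w_i(t)|\le\sqrt{\omega(\mu)}\}\le N\kappa(\mu),\qquad i=1,2. \tag{11}$$

In particular $\int_E(1-|v_1|)\le N\kappa(\mu)$.

The map $(p,q)\mapsto(p,q,pq)$ is affine in each variable, so it sends $[-1,1]^2$ into $U$. Thus $(v_1,v_2,v_1v_2)\in D$, and $V(\mu)$ is the sum of the two scalar minima. By (8), $\int|w_i||u_i-v_i|\le2\omega(\mu)$. Together with (11) this yields

$$\int_E|u_i-v_i|\le2\sqrt{\omega(\mu)}+2N\kappa(\mu),\qquad i=1,2. \tag{12}$$

For $s=\pm1$ the convex function $|u_1+su_2|-1-su_3$ vanishes at the vertices of $U$, so it is nonpositive on $U$. Therefore

$$|u_3-s|=1-su_3\le2-|u_1+su_2|\le2(1-|v_1|)+|u_1-v_1|+|u_2-v_2|+|v_2-sv_1| .$$

Integrating and using (10)-(12), we obtain

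$$\int_E|u_3-s|\le4\sqrt{\omega(\mu)}+6N\kappa(\mu)+4N(3M/\mu)^{1/3}.$$

Choose $\bar\mu$ so that the right-hand side is at most $\varepsilon/2$ for $\mu\ge\bar\mu$. The complement of $E$ contributes at most $\varepsilon/2+2|I|$. ∎

### 5.4. Proofs of the Theorems

For a given cost, let $\mathcal N(\mu)$ be the set of $\omega(\mu)$-minimizers of $L(\cdot,\mu)$. The following lemma reduces both assertions to the study of these sets.

**Lemma 5.5.** *For any $c_1,c_2\in C[0,1]$ the following hold.*

a) *If $\mu^k\to\infty$ and $u^k\in\mathcal N(\mu^k)$, then $u_1^k,u_2^k\to0$ weakly and $\mu^kg(u^k)\to0$.*

b) *Under (5), $Z^k[\mu^k]\subset\mathcal N(\mu^k)$ for large $k$.*

c) *A dual regularization trajectory satisfies $u_\delta\in\mathcal N(1/(4\alpha(\delta)))$ for small $\delta$.*

d) *Let $\nu_n\to\infty$, and let $s_n$ be sign functions with $\sup_{u\in\mathcal N(\nu_n)}\|u_3-s_n\|_1\to0$. Then every weak limit point of $(0,0,s_n)$ belongs to each of the limit sets in assertions 1) and 2) of Theorem 5.1.*

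**Proof.** a) Since $V\le0$, we have $0\le\mu^kg(u^k)\le\omega(\mu^k)-f(u^k)$. The right-hand side is bounded, so $g(u^k)\to0$. Hence $u^k_1,u^k_2\to0$ weakly. Then $f(u^k)\to0$, and the same inequality gives $\mu^kg(u^k)\to0$.

b) By (2), a minimizer of $L^k(\cdot,\mu^k)$ is a $2C\delta^k(1+\mu^k)$-minimizer of $L(\cdot,\mu^k)$.

c) Put $\mu=1/(4\alpha(\delta))$. We have $\mu\|p\|^2\ge\langle\lambda,p\rangle-\alpha\|\lambda\|^2$, with equality for $p=2\alpha\lambda$. So (7) shows that $u_\delta$ minimizes

$$\Pi(u)=f^\delta(u)+\mu\|A^\delta u-h^\delta\|^2$$

on $D$. Since $g(u)=\|Au\|^2$,

$$|\Pi(u)-L(u,\mu)|\le C\delta+2C\delta\mu\|Au\|+C^2\delta^2\mu .$$

By (6), $\delta\mu\to0$. Comparison with $u=0$ shows that $\sqrt\mu\,\|Au\|$ stays bounded at the minimizers of both $\Pi$ and $L(\cdot,\mu)$. At these points the last estimate is $O(\delta\sqrt\mu)=o(\mu^{-1/2})$. Hence $L(u_\delta,\mu)-V(\mu)=o(\omega(\mu))$.

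d) Given perturbed data, choose a nondecreasing sequence $n(k)$ that takes all positive integer values and grows so slowly that $\mu^k=\nu_{n(k)}$ satisfies (5). Take any $u^k\in Z^k[\mu^k]$. By a), b) and (2), this is a Kuhn-Tucker sequence, and $u^k-(0,0,s_{n(k)})\to0$ weakly.

Given a trajectory, continuity of $\alpha$ provides $\delta_n\to0$ with $1/(4\alpha(\delta_n))=\nu_n$ for large $n$. By a) and c), $u_{\delta_n}-(0,0,s_n)\to0$ weakly. ∎

**Proof of Theorem 5.1.** We identify $Z^*$ with $B$.

*Step 1: a chain of sign functions.* The weak topology of $B$ is given by the norm $|v|_w=\max_t|\int_0^tv|$. Sign functions are dense in it, as one sees by matching the integrals of $v$ over the cells of a fine partition. Take $k_j\in K$ from Lemma 3.3 and sign functions $\sigma_j$ with $|\sigma_j-k_j|_w\le1/j$.

Pass from $\sigma_j$ to $\sigma_{j+1}$ in $j$ moves, where the $i$-th move replaces $\sigma_j$ by $\sigma_{j+1}$ on $[(i-1)/j,\,i/j]$. Each intermediate function $s$ satisfies $|s-\sigma_j|_w\le|\sigma_{j+1}-\sigma_j|_w$, and this bound tends to zero. We obtain sign functions $s_n$ whose set of weak limit points is $K$, such that $s_{n+1}=s_n$ outside a closed interval $I_n$ and $|I_n|\to0$.

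*Step 2: the cost.* Put $c_1=\gamma$ and $\nu_0=0$, and choose $\varphi_1\in\mathcal C(s_1)$. Suppose that $\varphi_n\in\mathcal C(s_n)$ is given. Choose $\nu_n\ge\nu_{n-1}+1$ not smaller than the number $\bar\mu$ of Lemma 5.4 for $\varphi_n$, $s_n$ and $\varepsilon=1/n$. By Lemma 5.3, choose $\varphi_{n+1}\in\mathcal C(s_{n+1})$ equal to $\varphi_n$ outside $I_n$ and such that

$$\|\varphi_{n+1}-\varphi_n\|_\infty\le2^{-n}\omega(\nu_n).$$

Let $c_2$ be the uniform limit of $\varphi_n$. For $\nu_n\le\mu\le\nu_{n+1}$ we have

$$\|c_2-\varphi_{n+1}\|_\infty\le2^{-n}\omega(\nu_{n+1})\le\omega(\mu)/2 .$$

So an $\omega(\mu)$-minimizer for the cost $(c_1,c_2)$ is a $2\omega(\mu)$-minimizer for the cost $(c_1,\varphi_{n+1})$. Lemma 5.4 gives

$$\|u_3-s_n\|_1\le\frac1n+2|I_n|\qquad\text{for all } u\in\mathcal N(\mu),\quad \nu_n\le\mu\le\nu_{n+1}. \tag{13}$$

*Step 3: the limit sets.* By (13) and Lemma 5.5 d), both limit sets contain $K$.

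Conversely, let $\mu^k\to\infty$ and $u^k\in\mathcal N(\mu^k)$. By (13) and Lemma 5.5 a), all weak limit points of $u^k$ lie in $K$. With part c) of the lemma this proves 2).

With part b) it also proves 1), once we know that the multipliers of every Kuhn-Tucker sequence tend to infinity. For $\mu>0$ we have $v[\gamma,\mu]\ne0$, since otherwise $w=\gamma$ and $wv=-|w|$ would force $\gamma=0$. Hence $V(\mu)<0$. As $V$ is nondecreasing, the relation $V(\mu^k)\to0$ of Lemma 2.1 implies $\mu^k\to\infty$. ∎

**Proof of Theorem 5.2.** Let $s_n$ be a sequence of sign functions that has every element of $B$ as a weak limit point. Let $O_n$ be the interior of the set of pairs $(c_1,c_2)$ for which there is $\nu\ge n$ such that

$$\|u_3-s_n\|_1\le1/n\qquad\text{for all }u\in\mathcal N(\nu).$$

Take a pair in $\mathcal C(1)\times\mathcal C(s_n)$. Lemma 5.4 with empty $I$ gives $\nu\ge n$ for which this inequality holds for all $2\omega(\nu)$-minimizers. If both coefficients are changed by less than $\omega(\nu)/4$, the new $\omega(\nu)$-minimizers are among the old $2\omega(\nu)$-minimizers. So the pair lies in $O_n$. By Lemma 5.3 each $O_n$ is dense, and by the Baire theorem so is $\bigcap_nO_n$.

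For a pair in this intersection, Lemma 5.5 d) shows that both limit sets contain $Z^*$. They lie in $Z^*$ by Lemma 2.1 and Lemma 5.5 a), c). ∎

In conclusion we note that weak limits cannot be replaced by strong ones in the definition of $Z_{KT}$. By Lemma 5.2, $\gamma+\psi\ne0$ almost everywhere for each Lipschitz function $\psi$. In the problems constructed for Theorem 5.1, every exact minimizer of the Lagrangian therefore has $|u_1|=1$ almost everywhere, and its distance from $Z^*$ is at least 1.
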